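# Online PCA via skipping and sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We settle a conjecture of Kotłowski and Warmuth about online principal component analysis. They proposed discarding each past data point with probability $1/2$ and predicting with the top $k$ principal components of the rest, and conjectured that this attains the minimax regret $\Theta(\sqrt{kT})$ over $T$ rounds. The conjecture is false: for $k=1$ in dimension $n$, the regret can be $\Omega(\sqrt T\log n)$. We then answer the question behind the conjecture by giving a perturbed-leader algorithm with regret $O(\sqrt{kT})$ for all $k$, $n$ and $T$. It draws Gaussian noise inside a subspace fitted to the data, and uses two top-$k$ eigenvector computations per round. The best previous bound for a perturbed-leader algorithm was $O(n^{1/4}\sqrt{kT})$. Our analysis also shows that ordinary isotropic noise achieves $O((kn)^{1/4}\sqrt T)$, which refutes a second conjecture of the same authors when $k$ grows.

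## 1 Introduction

In *online PCA*, a learner repeatedly chooses a $k$-dimensional subspace of $\mathbb R^n$, sees a data point, and gains the squared length of the point's projection onto the subspace. Its regret is its shortfall against the best fixed subspace. The minimax regret over $T$ rounds is $\Theta(\sqrt{kT})$ when $k\le n/2$ and $T$ is large enough (Nie et al., 2016). The standard algorithms that attain it maintain a full eigendecomposition of an $n\times n$ matrix.

For example, suppose that a service summarizes a drifting stream of high-dimensional embeddings by ten directions. Given the whole stream in advance, it would only need ten leading eigenvectors. One would like the online problem to require nothing more expensive. Hazan et al. (2010) asked whether the eigendecomposition can be avoided.

*Follow the Perturbed Leader* (Kalai and Vempala, 2005) is the natural candidate. It adds noise to the covariance matrix and plays the top $k$ eigenvectors. Kotłowski and Warmuth (2015) proved that isotropic Gaussian noise gives regret $O(n^{1/4}\sqrt{kT})$, and asked for a cheap perturbation that adapts to the data and removes the factor $n^{1/4}$. They made two conjectures. The first is that skipping each past point with probability $1/2$ gives optimal regret. The second is that no rotation-invariant noise improves on their bounds.

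Our approach starts from the observation that the leading subspace is unstable only where the $k$th and $(k+1)$th eigenvalues are close. A perturbation must therefore push these two eigenvalues apart. Skipping does this poorly, because the data can be arranged so that it supplies only one of the two degrees of freedom that separate a pair of eigenvalues. Isotropic noise supplies both, but its cost grows with the dimension of the space in which it is drawn. We draw it in a subspace of dimension about $T/\lambda_k$, where $\lambda_k$ is the current $k$th eigenvalue. This is roughly the largest number of directions that can compete with the leaders.

| Algorithm | Regret | Comments |
|---|---|---|
| Minimax (Nie et al., 2016) | $\Theta(\sqrt{kT})$ | Full eigendecomposition |
| Kotłowski and Warmuth (2015) | $O(n^{1/4}\sqrt{kT})$ | Isotropic noise |
| Carmon et al. (2019) | $O(\sqrt{T\log n})$ | $k=1$, matrix exponential times a vector |
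| Our isotropic bound | $O((kn)^{1/4}\sqrt T)$ | One top-$k$ computation per round |
| Our sketched algorithm | $O(\sqrt{kT})$ | Two top-$k$ computations per round |
| Our lower bound for skipping | $\Omega(\sqrt T\log n)$ | $k=1$, $T\ge n^{10}$ |

*Table 1: Regret for rank $k$, dimension $n$ and horizon $T$.*

**Our contributions:** Table 1 lists the bounds.

- In Section 4 we prove a stability theorem for Gaussian perturbations that charges instability to the growth of the eigenvalues near position $k$. It improves the bound for isotropic noise by a factor $k^{1/4}$, which refutes the second conjecture for growing $k$.
- In Section 5 we give a data-dependent perturbation with regret $O(\sqrt{kT})$. The bound has no logarithmic factor and does not depend on $n$.
- In Section 6 we refute the first conjecture. Skipping is suboptimal by a logarithmic factor in terms of the horizon, and by a factor polynomial in $n$ in terms of the gain of the best subspace.

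## 2 Related work

Online PCA has been solved with matrix exponentiated gradient (Warmuth and Kuzmin, 2008) and with matrix gradient descent (Arora et al., 2013; Nie et al., 2016). Gaussian perturbations were analyzed by Dwork et al. (2014), for the purpose of differential privacy, and by Kotłowski and Warmuth (2015). Both bounds contain a factor $n^{1/4}$. For $k=1$, Garber et al. (2015) obtained $O(\sqrt{nT})$ with a rank-one perturbation. Allen-Zhu and Li (2017) and Carmon et al. (2019) came within logarithmic factors of $\sqrt T$ by compressing matrix multiplicative weights. Online Frank–Wolfe needs one top-$k$ computation per round, but its bound grows as $T^{3/4}$ (Hazan and Kale, 2012).

Skipping is modeled on the dropout perturbation of van Erven et al. (2014). Li and Tewari (2018) showed that it has vanishing average regret in finite games.

We use three existing tools. The first is the view of a perturbed leader as the gradient of a smoothed potential (Abernethy et al., 2014). The second is conditioning on a minor of a random matrix and applying the Schur complement formula, as in Erdős et al. (2010). The third is the Frequent Directions sketch (Liberty, 2013; Ghashami et al., 2016). H. Luo et al. (2016) used this sketch in online learning, and L. Luo et al. (2019) compensated for its shrinkage with a multiple of the identity, as our analysis does.

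## 3 Preliminaries

For a symmetric matrix $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues and $\|A\|$ its operator norm. Let
$$\Phi(A)=\lambda_1(A)+\dots+\lambda_k(A),$$
and let $P(A)$ be a projection onto $k$ leading eigenvectors. The function $\Phi$ is convex, and $P(A)$ is a subgradient at $A$. Each $\lambda_i$ is nondecreasing in the semidefinite order and is 1-Lipschitz in the operator norm.

Let $1\le k<n$. In round $t=1,\dots,T$ the learner chooses a rank-$k$ projection $P_t$ and then receives $x_t\in\mathbb R^n$ with $\|x_t\|\le1$. Let $C_t=\sum_{s\le t}x_sx_s^\top$. The *regret* is
$$\mathrm{Reg}_T=\Phi(C_T)-\sum_{t=1}^T\mathbb E[x_t^\top P_tx_t].$$
We assume $T\ge k$, since otherwise every learner has regret at most $T\le\sqrt{kT}$. We prove our upper bounds for every fixed sequence. Our algorithms draw fresh noise in each round, so the bounds also hold in expectation against an adversary who sees the earlier predictions.

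A *GOE matrix* on a $d$-dimensional Euclidean space is $G=(Z+Z^\top)/\sqrt2$, where $Z$ has independent standard normal entries in an orthonormal basis. Its law does not depend on the basis. Since $\mathbb E\|Z\|\le2\sqrt d$ (Davidson and Szarek, 2001), we have $\mathbb E\|G\|\le3\sqrt d$. For a noise scale $\sigma>0$ define the *smoothed potential*
$$\Psi(K)=\mathbb E\,\Phi(K+\sigma G).$$
By Jensen's inequality and the Lipschitz property,
$$\Phi(K)\le\Psi(K)\le\Phi(K)+3k\sigma\sqrt d.\tag{1}$$

We count operations in exact real arithmetic and charge $O(r^3)$ for diagonalizing an $r\times r$ matrix. A *top-$k$ computation* returns the $k$ leading eigenvalues and eigenvectors of a symmetric matrix. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 4 Isotropic algorithm

Algorithm 1 is the algorithm of Kotłowski and Warmuth with a fixed noise scale.

> **Algorithm 1: Isotropic perturbation**
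>
> **Parameter:** Noise scale $\sigma>0$.
>
> For $t=1,\dots,T$, draw a GOE matrix $G$ on $\mathbb R^n$ and play $P(C_{t-1}+\sigma G)$.

Our first theorem compares the learner's gain in one round with the increase in the smoothed potential. It charges the difference to a second potential, which puts the most weight on the eigenvalues nearest to position $k$. All proofs are in the appendix.

**Theorem 1 (Isotropic stability).** *Let $k<d$, $\sigma>0$, $L\in(0,\infty]$ and $\rho\in(0,1]$, and let $G$ be a $d\times d$ GOE matrix. For $i\le k$ let*
$$\omega_i=\frac1\sigma\left(\frac{32}{\sqrt{k+1-i}}+18\rho^{-1/4}e^{-(k+1-i)/20}\right),$$
*and define*
$$\Xi(K)=\mathbb E\sum_{i=1}^k\omega_i\min\{\lambda_i(K+\sigma G),\ \lambda_k(K+\sigma G)+L\}.$$
*Then for every symmetric $d\times d$ matrix $K$ and every $x$ with $\|x\|\le1$,*
$$\Psi(K+xx^\top)-\Psi(K)-\mathbb E[x^\top P(K+\sigma G)x]\le\Xi(K+xx^\top)-\Xi(K)+\frac1L+\frac{360\rho^{3/4}}\sigma.$$

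The weights are nondecreasing in $i$, and their sum satisfies
$$W:=\sum_{i=1}^k\omega_i\le\frac{64\sqrt k+360\rho^{-1/4}}\sigma.\tag{2}$$
Summing Theorem 1 over the rounds gives the following bound.

**Theorem 2 (Isotropic regret).** *Algorithm 1 with $\sigma=\sqrt T\,k^{-3/4}n^{-1/4}$ has regret $O((kn)^{1/4}\sqrt T)$.*

### 4.1 Discussion

The earlier analysis bounds the instability of every round by $O(1/\sigma)$. This is tight for a single round. However, such a round raises the eigenvalues near position $k$, and $\lambda_k(C_T)$ is at most $T/k$. Theorem 1 uses this to reduce the leading term of the total instability from $T/\sigma$ to $T/(\sigma\sqrt k)$.

The noise in Algorithm 1 is rotation invariant, so Theorem 2 shows that $n^{1/4}\sqrt{kT}$ is not the best possible bound for such noise. When $k=n/2$, isotropic noise is already minimax optimal. Theorem 2 does not contradict the second conjecture for constant $k$.

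## 5 Sketched algorithm

Algorithm 2 keeps a low-rank sketch $M$ of the covariance matrix, together with the total amount $\Delta$ by which it has shrunk the eigenvalues. In each round it does the following: (1) Round $\lambda_k(M)+\Delta$ to a *level* $\ell$ on a geometric grid. (2) Shrink the sketch if its rank is much larger than $T/\ell$. (3) Perturb the sketch inside a slightly larger subspace. (4) Play the leader.

We write $(A)_+$ for the matrix obtained by replacing the negative eigenvalues of $A$ with zero, and $A|_V$ for the compression of $A$ to a subspace $V$.

> **Algorithm 2: Sketched perturbation**
>
> **Parameters:** Rank $k$ and horizon $T$. Let $\ell_0=\sqrt{T/k}$.
>
> **Initialize:** $M\gets0$ and $\Delta\gets0$.
>
> For $t=1,\dots,T$:
>
> 1. *Choose the level.* If $\lambda_k(M)+\Delta<\ell_0$, call this a *warm-up round* and set $\ell\gets\ell_0$. Otherwise let $\ell$ be the largest of $\ell_0,2\ell_0,4\ell_0,\dots$ that is at most $\lambda_k(M)+\Delta$. Set
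> $$D\gets\lceil2T/\ell\rceil,\qquad d\gets\min\{n,3D\},\qquad\sigma\gets\sqrt\ell\,k^{-3/8}D^{-1/8}.$$
> In a warm-up round, set $\sigma\gets0$ instead.
> 2. *Shrink.* If $\operatorname{rank}(M)\ge2D$, set $\delta\gets\lambda_D(M)$, $M\gets(M-\delta I)_+$ and $\Delta\gets\Delta+\delta$.
> 3. *Perturb.* Choose any $d$-dimensional subspace $V$ containing the range of $M$, and draw a GOE matrix $G$ on $V$.
> 4. *Play and update.* Play $P(M|_V+\sigma G)$, viewed as a projection in $\mathbb R^n$. Receive $x_t$ and set $M\gets M+x_tx_t^\top$.

**Theorem 3 (Sketched cost).** *Let $d_0=\min\{n,3\lceil2\sqrt{kT}\rceil\}$. Each round of Algorithm 2 uses two top-$k$ computations on matrices of order at most $d_0$. Maintaining and perturbing the sketch takes $O(nd_0)$ amortized operations per round. Writing out a basis of the predicted subspace takes $O(knd_0)$ operations.*

**Theorem 4 (Sketched regret).** *Algorithm 2 has regret $O(\sqrt{kT})$.*

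The proof shows that the rounds played at level $\ell$ contribute
$$O\left(\sqrt{kT}\left(\frac{k\ell}T\right)^{1/8}+\frac T\ell\right)$$
to the regret. The levels lie between $\sqrt{T/k}$ and $2T/k$. Both terms therefore sum geometrically, which is why no logarithm appears.

### 5.1 Comparison to other fast methods

For $k=1$, Allen-Zhu and Li (2017) and Carmon et al. (2019) allow arbitrary bounded gain matrices and measure cost in matrix-vector products. Our results are for the rank-one gains $x_tx_t^\top$ of standard PCA. Like Kotłowski and Warmuth, we treat a top-$k$ computation as a primitive. In this setting Theorem 4 covers every $k$ and removes the logarithmic factors.

Rank-one updates of a full eigensystem can also be accelerated numerically by multipole methods (Gu and Eisenstat, 1994). Algorithm 2 does not update an eigensystem in each round. It diagonalizes a sketch of rank $r$ only in a step that reduces the rank by at least $r/2$.

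## 6 Lower bound

We now turn to the algorithm in the first conjecture.

**Definition 1 (Follow the Skipping Leader).** *In round $t$, play $P\big(\sum_{s<t}\alpha_sx_sx_s^\top\big)$, where the $\alpha_s\in\{0,1\}$ are independent fair coins. The coins may be reused or redrawn between rounds, and ties may be broken in any way.*

Two eigenvalues of a real symmetric matrix coincide only when two quantities vanish: the off-diagonal entry of the corresponding $2\times2$ block, and the difference of its diagonal entries. We construct a sequence in which two directions repeatedly share the lead, while almost every past point has nearly the same squared correlation with both. Skipping then adds noise of size $g=\sqrt T/n$ to the off-diagonal entry and much less noise to the difference. The expected reciprocal of the eigenvalue gap is of order at least $(\log n)/g$, and the learner loses this much in each of $\Omega(T/n)$ rounds.

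**Theorem 5.** *There are constants $c>0$ and $n_0$ such that the following holds for $k=1$. For every even $n\ge n_0$ and every $T\ge n^{10}$ divisible by $n^4$, there are unit vectors $x_1,\dots,x_T\in\mathbb R^n$ with $\lambda_1(C_T)=T/n$ on which Follow the Skipping Leader has*
$$\mathrm{Reg}_T\ge c\sqrt T\log n.$$

Taking $T=n^{10}$ gives regret $\Omega(\sqrt T\log T)$, against a minimax value of $\Theta(\sqrt T)$.

Kotłowski and Warmuth also suggest measuring regret in terms of the gain $\Gamma$ of the best subspace. For $k=1$, tuned matrix exponentiated gradient has regret $O(\sqrt{\Gamma\log n}+\log n)$. Theorem 5 gives $\Omega(\sqrt{n\Gamma}\log n)$ for skipping. The conjecture therefore fails under either reading.

## 7 Conclusion

We showed that random skipping does not attain the minimax regret for online PCA, and that Gaussian noise drawn inside a sketch of the data does. The same stability theorem sharpens the known bound for isotropic noise.

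We have not proved a matching upper bound for skipping, which may still be within polylogarithmic factors of $\sqrt{kT}$. Our results also do not cover gain matrices of high rank, which the question of Hazan et al. (2010) allows.

## A Analysis of the isotropic algorithm

### A.1 Bordered matrices

Let $A$ be a symmetric $d\times d$ matrix and $e$ a unit vector. Let $B=A|_{e^\perp}$ have eigenvalues $\beta_1\ge\dots\ge\beta_{d-1}$ and orthonormal eigenvectors $w_l$. Put $\alpha=e^\top Ae$ and $\zeta_l=w_l^\top Ae$. Suppose that the $\beta_l$ are distinct and that every $\zeta_l$ is nonzero. Then, for every value of $\alpha$, the eigenvalues of $A$ strictly interlace those of $B$:
$$\lambda_1>\beta_1>\lambda_2>\dots>\beta_{d-1}>\lambda_d.$$
Let $v_j$ be the unit eigenvectors of $A$ and let $a_j=\langle e,v_j\rangle^2$. Then $a_j>0$ and $\sum_ja_j=1$. The Schur complement formula gives, for non-real $z$,
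$$\sum_j\frac{a_j}{z-\lambda_j}=\left(z-\alpha-\sum_l\frac{\zeta_l^2}{z-\beta_l}\right)^{-1}.\tag{3}$$
With $B$ and $\zeta$ held fixed, the perturbation formulas for simple eigenvalues give
$$\partial_\alpha\lambda_i=a_i,\qquad\partial_\alpha a_i=2\sum_{j\ne i}\frac{a_ia_j}{\lambda_i-\lambda_j}.\tag{4}$$

**Lemma 1 (Coupling bound).** *Let $1\le i\le m\le d-1$ and $S=\sum_{l=i}^m\zeta_l^2$. Then*
$$\sum_{j>m}\frac{a_j}{\lambda_i-\lambda_j}\le\frac4{\sqrt S}.$$

*Proof.* For $y>0$, let $\mu(y)$ be the sum of $a_j$ over the indices $j>m$ with $\lambda_i-\lambda_j\le y$. We claim that $\mu(y)\le4y^2/S$.

If $y<\lambda_i-\lambda_{m+1}$, then $\mu(y)=0$. Otherwise interlacing gives $0<\lambda_i-\beta_l\le y$ for $i\le l\le m$. Evaluate (3) at $z=\lambda_i+y\sqrt{-1}$. The expression in parentheses has imaginary part
$$y+\sum_l\frac{y\zeta_l^2}{(\lambda_i-\beta_l)^2+y^2}\ge\frac S{2y},$$
so the right side of (3) has modulus at most $2y/S$. The imaginary part of the left side has absolute value
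$$\sum_j\frac{ya_j}{(\lambda_i-\lambda_j)^2+y^2}\ge\frac{\mu(y)}{2y}.$$
This proves the claim. Since also $\mu(y)\le1$,
$$\sum_{j>m}\frac{a_j}{\lambda_i-\lambda_j}=\int_0^\infty\frac{\mu(y)}{y^2}\,dy\le\int_0^\infty\min\left\{\frac4S,\frac1{y^2}\right\}dy=\frac4{\sqrt S}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

**Lemma 2 (Curvature bound).** *Let $e$ be a unit vector, $A=K+\sigma G$, and $a_i^*=a_i\mathbf 1\{\lambda_i<\lambda_k+L\}$, in the notation of Section A.1. Then*
$$\frac{d^2}{d\theta^2}\Psi(K+\theta ee^\top)\Big|_{\theta=0}\le\frac1L+\frac{360\rho^{3/4}}\sigma+\sum_{i\le k}\omega_i\,\mathbb E a_i^*.$$

*Proof.* Write $G$ in an orthonormal basis that contains $e$. Then $\alpha=e^\top Ke+\sqrt2\sigma\xi$, where $\xi$ is standard normal and independent of $(B,\zeta)$. Given $B$, the $\zeta_l$ are independent normal variables with variance $\sigma^2$. The assumptions of Section A.1 hold almost surely.

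Adding $\theta ee^\top$ only shifts $\alpha$. By (4), the first derivative of $\Psi$ in this direction is $\mathbb E\sum_{i\le k}a_i$. Differentiating the density of $\alpha$ shows that the second derivative is
$$H=\frac1{\sqrt2\sigma}\,\mathbb E\Big[\xi\sum_{i\le k}a_i\Big].$$

*Splitting the sum.* Call an index $l\le k$ *strong* if $|\zeta_l|\ge\sigma/2$. Let $m$ be the largest strong index, with $m=0$ if there is none. Let $\nu_i$ be the number of strong indices in $\{i,\dots,k\}$. Define
$$\eta(\lambda)=\min\{1,(\lambda-\beta_k)_+/L\},$$
with $\eta=0$ if $L=\infty$. None of $m$, $\nu_i$ and $\eta$ depends on $\xi$. Write $\eta_i=\eta(\lambda_i)$.

By interlacing, $\eta_j=0$ for $j>k$, and $(1-\eta_i)a_i\le a_i^*$ for $i\le k$. We have $\sum_{i\le k}a_i=U_1+U_2+U_3$, where
$$U_1=\sum_{i=1}^d\eta_ia_i,\qquad U_2=\sum_{i\le m}(1-\eta_i)a_i,\qquad U_3=\sum_{m<i\le k}(1-\eta_i)a_i.$$

Fix $(B,\zeta)$. The function $\eta$ is nondecreasing and $(1/L)$-Lipschitz. By (4), for all but finitely many $\alpha$,
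$$\partial_\alpha U_1=\sum_i\eta'(\lambda_i)a_i^2+\sum_{i\ne j}\frac{\eta_i-\eta_j}{\lambda_i-\lambda_j}a_ia_j\in\left[0,\frac1L\right].$$
Likewise,
$$\partial_\alpha U_2=-\sum_{i\le m}\eta'(\lambda_i)a_i^2-\sum_{\substack{i,j\le m\\i\ne j}}\frac{\eta_i-\eta_j}{\lambda_i-\lambda_j}a_ia_j+2\sum_{i\le m}(1-\eta_i)a_i\sum_{j>m}\frac{a_j}{\lambda_i-\lambda_j}.$$
The first two terms sum to a number in $[-1/L,0]$, and the third is nonnegative. For $i\le m$ we have $\nu_i\ge1$ and $\sum_{l=i}^m\zeta_l^2\ge\nu_i\sigma^2/4$. Lemma 1 therefore gives
$$\partial_\alpha U_2\le\frac{16}\sigma\sum_{i\le m}\frac{a_i^*}{\sqrt{\nu_i}}.$$

Both derivatives are bounded, so Gaussian integration by parts gives $\mathbb E[\xi U_r]/(\sqrt2\sigma)=\mathbb E\,\partial_\alpha U_r$ for $r=1,2$. For the third part we use $\xi U_3\le|\xi|U_3$, and note that $i>m$ exactly when $\nu_i=0$. Altogether,
$$H\le\frac1L+\frac1\sigma\sum_{i\le k}\mathbb E[a_i^*Y_i],\qquad Y_i=\begin{cases}16/\sqrt{\nu_i}&\text{if }\nu_i\ge1,\\|\xi|&\text{if }\nu_i=0.\end{cases}\tag{5}$$

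*Counting strong indices.* Fix $i$ and put $b=k+1-i$. Given $B$, each index is strong independently with probability at least $1-1/\sqrt{2\pi}>0.6$. By Hoeffding's inequality,
$$\Pr[\nu_i\le b/4]\le e^{-2(0.35)^2b}\le e^{-b/5}.$$
Also,
$$Y_i\le\frac{32}{\sqrt b}+(16+|\xi|)\,\mathbf 1\{\nu_i\le b/4\}.$$
Apply Hölder's inequality with exponents $4/3$ and $4$ to the second term. Since $a_i^*\le1$, $\xi$ is independent of $\nu_i$, and $(\mathbb E\xi^4)^{1/4}<2$, we obtain
$$\mathbb E[a_i^*Y_i]\le\frac{32}{\sqrt b}\,\mathbb Ea_i^*+18e^{-b/20}(\mathbb Ea_i^*)^{3/4}.$$
Finally, $u^{3/4}\le\rho^{-1/4}u+\rho^{3/4}$ for $u\ge0$, and $\sum_{b\ge1}e^{-b/20}\le20$. Substituting into (5) proves the lemma. $\blacksquare$

*Proof of Theorem 1.* Assume $x\ne0$, and let $e=x/\|x\|$. The function $F(\theta)=\Psi(K+\theta xx^\top)$ is smooth and convex, and $F'(0)=\mathbb E[x^\top P(K+\sigma G)x]$. The left side of the theorem is therefore
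$$F(1)-F(0)-F'(0)\le\int_0^1F''(\theta)\,d\theta.$$
Let $a_i^*(\theta)$ refer to the matrix $K+\theta xx^\top+\sigma G$. By Lemma 2 and $\|x\|\le1$,
$$F''(\theta)\le\frac1L+\frac{360\rho^{3/4}}\sigma+\sum_{i\le k}\omega_i\,\mathbb E\big[\|x\|^2a_i^*(\theta)\big].$$
For almost every $G$, the function $\theta\mapsto\min\{\lambda_i,\lambda_k+L\}$ is Lipschitz and nondecreasing, and it has derivative $\|x\|^2a_i$ wherever $\lambda_i<\lambda_k+L$. Its increase over $[0,1]$ is thus at least $\int_0^1\|x\|^2a_i^*(\theta)\,d\theta$. Multiplying by $\omega_i$, summing and taking expectations completes the proof. $\blacksquare$

### A.3 Proof of Theorem 2

*Proof.* Apply Theorem 1 in every round, with $d=n$, $L=\infty$ and $\rho=1/k$. By (1),
$$\mathrm{Reg}_T\le3k\sigma\sqrt n+\Xi(C_T)-\Xi(0)+\frac{360T}{\sigma k^{3/4}}.$$
The $\omega_i$ are nondecreasing. The $\lambda_i(C_T)$ are nonincreasing and sum to at most $T$. Chebyshev's sum inequality gives
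$$\Xi(C_T)-\Xi(0)\le\sum_{i\le k}\omega_i\lambda_i(C_T)+6W\sigma\sqrt n\le\frac{WT}k+6W\sigma\sqrt n.$$
By (2), $W\le424\sqrt k/\sigma$. Hence
$$\mathrm{Reg}_T=O\left(k\sigma\sqrt n+\frac T{\sigma\sqrt k}+\sqrt{kn}\right)=O\left((kn)^{1/4}\sqrt T+\sqrt{kn}\right).$$
If $\sqrt{kn}\le T$, the first term dominates. Otherwise $\mathrm{Reg}_T\le T\le(kn)^{1/4}\sqrt T$. $\blacksquare$

## B Analysis of the sketched algorithm

### B.1 Properties of the sketch

Throughout this section let $K=M+\Delta I$, and let $K_t$ be its value at the end of round $t$, with $K_0=0$. Note that $\ell_0\ge1$.

**Lemma 3 (Well-definedness).** *Algorithm 2 has the following properties.*

1. *A shrink replaces each eigenvalue of $K$ by the maximum of that eigenvalue and the new $\Delta$, and keeps the eigenvectors. Thus $K$ and $\ell$ never decrease, and $K_T\succeq C_T$.*
2. *At all times $\Delta\le\ell/2$.*
3. *After step 2 of a warm-up round, $\lambda_k(K)<\ell_0$. After step 2 of any other round, $\ell\le\lambda_k(K)<2\ell$ and $\lambda_k(M)\ge\ell/2$.*
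4. *In every round, $\ell\le2T/k$, $k\le D\le4T/\ell$ and $k<d$. After step 2, $\operatorname{rank}(M)<2D$, so the subspace $V$ exists.*

*Proof.* A shrink maps an eigenvalue $\lambda+\Delta$ of $K$ to $(\lambda-\delta)_++\Delta+\delta=\max\{\lambda+\Delta,\Delta+\delta\}$. This proves part 1.

A shrink lowers the trace of $M$ by at least $D\delta$, and the total trace added is at most $T$. Since $D$ never increases, $\Delta\le T/D\le\ell/2$. This proves part 2. Part 3 follows from parts 1 and 2 and the choice of $\ell$.

Outside the warm-up, $k\ell/2\le k\lambda_k(M)\le T$. In the warm-up, $\ell=\ell_0\le T/k$. So $2T/\ell\ge k\ge1$, which gives the bounds on $D$ and $d$. A shrink leaves rank less than $D$, and if there is no shrink the rank is less than $2D$. $\blacksquare$

### B.2 Proof of Theorem 3

*Proof.* Store an $n\times d$ matrix $U$ whose columns are an orthonormal basis of $V$, with the first $r=\operatorname{rank}(M)$ columns spanning the range of $M$. Store $M$ in this basis. Initially the columns are standard basis vectors. Steps 1 and 4 each use one top-$k$ computation. Drawing $G$ takes $O(d^2)$ operations, and multiplying the $k$ eigenvectors by $U$ takes $O(knd)$.

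To add $x_t$, compute its component orthogonal to the first $r$ columns. If this component is nonzero, then $r<d$. In that case apply to $U$ a Householder reflection that fixes the first $r$ columns and maps column $r+1$ to the normalized component. Then update the coordinates of $M$. This takes $O(nd)$ operations. When $d$ decreases, discard columns in the null space of $M$ after step 2.

A shrink at rank $r\le d_0$ takes $O(nr^2)$ operations and lowers the rank by at least $r/2$. The rank rises by at most one per round, so the ranks at all shrinks sum to at most $2T$. The total cost of shrinking is therefore $O(nd_0T)$. $\blacksquare$

### B.3 Proof of Theorem 4

By Lemma 3, the warm-up rounds come first. We divide the remaining rounds into *epochs*, with one epoch for each level that occurs.

**Lemma 4 (Warm-up).** *If the warm-up consists of rounds $1,\dots,t_1$, then*
$$\Phi(K_{t_1})-\sum_{t\le t_1}x_t^\top P_tx_t\le2\sqrt{kT}.$$

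*Proof.* Let $h(0)=0$ and $h'(\lambda)=\min\{1,(\lambda-\ell_0)_+/\ell_0\}$, and put $f(K)=\operatorname{tr}h(K)$. Since $\Delta\le\ell_0/2$, shrinking does not change $f$.

For symmetric $A,A'$ with orthonormal eigenvectors $u_i,u_j'$ and eigenvalues $\lambda_i,\lambda_j'$,
$$\|h'(A)-h'(A')\|_F^2=\sum_{i,j}\big(h'(\lambda_i)-h'(\lambda_j')\big)^2\langle u_i,u_j'\rangle^2\le\frac{\|A-A'\|_F^2}{\ell_0^2}.$$
The gradient of $f$ at $K$ is $h'(K)$, so
$$f(K+x_tx_t^\top)-f(K)\le x_t^\top h'(K)x_t+\frac1{2\ell_0}.$$
When $P_t$ is played, it projects onto $k$ leading eigenvectors of $K$, and $\lambda_k(K)<\ell_0$. Hence $h'(K)\preceq P_t$. Summing gives $f(K_{t_1})\le\sum_{t\le t_1}x_t^\top P_tx_t+T/(2\ell_0)$.

Finally, $h\ge0$ and $\lambda\le h(\lambda)+3\ell_0/2$, so $\Phi(K)\le f(K)+3k\ell_0/2$. The lemma follows because $k\ell_0=T/\ell_0=\sqrt{kT}$. $\blacksquare$

Now fix an epoch, with parameters $\ell,D,d,\sigma$. Take $L=\ell$ and $\rho=1/D$ in Theorem 1. We extend $\Psi$ and $\Xi$ to $n\times n$ matrices by evaluating them at the diagonal matrix of the $d$ largest eigenvalues. Inequality (1) remains true, and $\Xi$ is nondecreasing in the semidefinite order. By rotation invariance, the extended functions agree with $\Psi(K|_V)$ and $\Xi(K|_V)$ for any $d$-dimensional $V$ that contains the range of $M$.

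Let $\varepsilon=12k\sigma\sqrt d/\ell$. The next lemma bounds the weight that the learner puts outside the range of the sketch.

**Lemma 5 (Weight outside the sketch).** *After step 2 of a round in the epoch, let $\Pi_0$ be the projection onto $V\cap\ker M$. Then $\mathbb E\operatorname{tr}(P_t\Pi_0)\le\varepsilon$.*

*Proof.* Let $v$ be one of the $k$ leading unit eigenvectors of $M|_V+\sigma G$. By Lemma 3 its eigenvalue $\lambda$ is at least $\ell/2-\sigma\|G\|$. Applying $\Pi_0$ to the eigenvalue equation gives $\lambda\Pi_0v=\sigma\Pi_0Gv$.

If $\sigma\|G\|\le\ell/4$, this yields $\|\Pi_0v\|\le4\sigma\|G\|/\ell$. Otherwise the same inequality is trivial. Now use $\|\Pi_0v\|^2\le\|\Pi_0v\|$, sum over the $k$ eigenvectors, and take expectations. $\blacksquare$

**Lemma 6 (Cost of sketching).** *In a round of the epoch:*

1. *A shrink by $\delta$ increases $\Psi(K)$ by at most $\delta\varepsilon$.*
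2. *If $K$ is the matrix after step 2 and $x=x_t$, then*
$$\Psi(K+xx^\top)-\Psi(K)-\mathbb E[x^\top P_tx]\le\Xi(K+xx^\top)-\Xi(K)+\frac1\ell+\frac{360}{\sigma D^{3/4}}+\frac\varepsilon D.$$

*Proof.* For part 1, let $\Lambda$ and $\Lambda'$ be the diagonal matrices of the $d$ largest eigenvalues of $K$ before and after the shrink. Let $\Pi_0$ project onto the coordinates at which $\Lambda'$ equals the new $\Delta$. Lemma 3 gives $\Lambda'-\Lambda\preceq\delta\Pi_0$. Up to a rotation and a multiple of the identity, $\Lambda'$ is the matrix $M|_V$ of Lemma 5. By convexity and that lemma,
$$\Psi(\Lambda')-\Psi(\Lambda)\le\mathbb E\operatorname{tr}\big(P(\Lambda'+\sigma G)(\Lambda'-\Lambda)\big)\le\delta\varepsilon.$$

For part 2, if $d=n$ we apply Theorem 1 directly. Otherwise $d=3D$, and $x$ may lie outside $V$. Since $\operatorname{rank}(M)<2D$, there is a $d$-dimensional subspace $V'$ that contains both $x$ and the range of $M$. Let $P'$ be the projection that the algorithm would play with $V'$ in place of $V$. Theorem 1, applied to $K|_{V'}$, gives the claimed inequality with $P'$ in place of $P_t$ and without the last term.

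It remains to compare $P'$ and $P_t$. By rotation invariance, $\mathbb EP_t$ commutes with every orthogonal map of $V$ that is the identity on the range of $M$. Hence $\mathbb EP_t=Q+p\Pi_0$, where $Q$ is supported on the range of $M$ and $p\ge0$ is a scalar. The rank of $\Pi_0$ exceeds $D$, so Lemma 5 gives $p\le\varepsilon/D$.

There is an isometry from $V$ to $V'$ that is the identity on the range of $M$. Thus $\mathbb EP'=Q+p\Pi_0'$, where $\Pi_0'$ projects onto $V'\cap\ker M$. Therefore
$$\mathbb E[x^\top P'x]\le x^\top Qx+p\le\mathbb E[x^\top P_tx]+\frac\varepsilon D.\qquad\blacksquare$$

*Proof of Theorem 4.* Suppose that the epoch consists of rounds $t_0+1,\dots,t_1$, and let
$$R_\ell=\Phi(K_{t_1})-\Phi(K_{t_0})-\sum_{t=t_0+1}^{t_1}\mathbb E[x_t^\top P_tx_t].$$
Sum Lemma 6 over the epoch. The shrink amounts total at most $\ell/2$, we have $T/D\le\ell/2$, and shrinking does not decrease $\Xi$. Using (1) at both ends of the epoch gives
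$$R_\ell\le3k\sigma\sqrt d+\ell\varepsilon+\frac T\ell+\frac{180\,\ell D^{1/4}}\sigma+\Xi(K_{t_1})-\Xi(K_{t_0}).$$

For every $K$,
$$W\big(\lambda_k(K)-3\sigma\sqrt d\big)\le\Xi(K)\le W\big(\lambda_k(K)+\ell+3\sigma\sqrt d\big).$$
Since $\lambda_k(K_{t_0})\ge\ell$ and $\lambda_k(K_{t_1})\le2\ell+1\le3\ell$, the increase in $\Xi$ is at most $W(3\ell+6\sigma\sqrt d)$. By (2) and $D\ge k$, we have $W\le424(kD)^{1/4}/\sigma$. Using $d\le3D$ and $k^{1/4}D^{3/4}\le D$, we obtain
$$R_\ell\le O\left(k\sigma\sqrt D+\frac{\ell(kD)^{1/4}}\sigma+D\right).$$
With $\sigma=\sqrt\ell\,k^{-3/8}D^{-1/8}$, the first two terms both equal $\sqrt\ell\,k^{5/8}D^{3/8}$. Since $D\le4T/\ell$,
$$R_\ell\le O\left(\sqrt{kT}\left(\frac{k\ell}T\right)^{1/8}+\frac T\ell\right).$$
The levels are distinct numbers of the form $2^j\sqrt{T/k}$ with $j\ge0$, and they are at most $2T/k$. Both terms therefore sum to $O(\sqrt{kT})$. Adding Lemma 4 and using $\Phi(C_T)\le\Phi(K_T)$ proves the theorem. $\blacksquare$

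## C Lower bound for skipping

### C.1 Proof of Theorem 5

Let $k=1$. Put $\epsilon_s=2\alpha_s-1$ and
$$N_t=\sum_{s\le t}\epsilon_sx_sx_s^\top,\qquad A_t=C_t+N_t=2\sum_{s\le t}\alpha_sx_sx_s^\top.$$
In round $t$ the learner plays a leading unit eigenvector $v$ of a matrix $A$ that is distributed as $A_{t-1}$. Define
$$r_t=\tfrac12\big(\lambda_1(A+2x_tx_t^\top)-\lambda_1(A)\big)-\langle v,x_t\rangle^2.$$
Using $v$ as a test vector shows that $r_t\ge0$.

**Lemma 7 (Regret decomposition).** *For every sequence of unit vectors, $\mathrm{Reg}_T\ge\sum_t\mathbb Er_t-\sqrt T$.*

*Proof.* The matrix $A_t$ equals $A_{t-1}$ or $A_{t-1}+2x_tx_t^\top$, according to an independent fair coin. So the expected gain in round $t$ is $\mathbb E\lambda_1(A_t)-\mathbb E\lambda_1(A_{t-1})-\mathbb Er_t$. Summing gives
$$\mathrm{Reg}_T=\lambda_1(C_T)-\mathbb E\lambda_1(A_T)+\sum_t\mathbb Er_t.$$
Finally, $\mathbb E\lambda_1(A_T)-\lambda_1(C_T)\le\mathbb E\|N_T\|\le(\mathbb E\|N_T\|_F^2)^{1/2}=\sqrt T$. $\blacksquare$

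The next lemma describes a situation in which $r_t$ is large.

**Lemma 8 (Two leading directions).** *Let $f,f'$ be orthonormal, let $\Pi$ be the projection onto their span, and let $A=\mu I+q\Pi+N$ with $q>0$ and $N$ symmetric. Put*
$$Z=f^\top Nf',\qquad Z'=f^\top Nf-f'^\top Nf'.$$
*Suppose that, for some $y\ge1$,*
$$\|N\|\le q/20,\qquad2\|N\|^2/q\le y,\qquad|Z'|\le y,\qquad|Z|\ge8y.$$
*Then every leading unit eigenvector $v_1$ of $A$ satisfies*
$$\tfrac12\big(\lambda_1(A+2ff^\top)-\lambda_1(A)\big)-\langle v_1,f\rangle^2\ge\frac1{36|Z|}.$$

*Proof.* Let $v_2\perp v_1$ be a unit eigenvector for $\lambda_2(A)$. Let $v$ be either $v_1$ or $v_2$, and let $\lambda$ be its eigenvalue. Then $\lambda\ge\mu+q-\|N\|$. Applying $I-\Pi$ to the eigenvalue equation gives $(\lambda-\mu)(I-\Pi)v=(I-\Pi)Nv$, so
$$\|(I-\Pi)v\|\le2\|N\|/q\le0.1.$$
Thus $p=\langle v,f\rangle$ and $p'=\langle v,f'\rangle$ satisfy $0.99\le p^2+p'^2\le1$.

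Applying $\Pi$ instead gives
$$(\lambda-\mu-q)\Pi v=\Pi N\Pi v+\Pi N(I-\Pi)v,$$
and the last term has norm at most $y$. Put $s=\lambda-\mu-q-\frac12(f^\top Nf+f'^\top Nf')$. In the basis $f,f'$ we obtain
$$\big\|(sp-Zp',\ sp'-Zp)\big\|\le\tfrac12|Z'|+y\le2y.\tag{6}$$
Taking the inner product of this vector with $(p',-p)$ shows that $|Z|\,|p^2-p'^2|\le2y$. Hence $|p^2-p'^2|\le1/4$, and so $p^2\ge1/3$. The triangle inequality in (6) also gives $|s|\le|Z|+3y$.

These conclusions hold for both eigenvectors. So $\lambda_1(A)-\lambda_2(A)\le2|Z|+6y\le3|Z|$, and we may choose signs such that $p_1=\langle v_1,f\rangle$ and $p_2=\langle v_2,f\rangle$ satisfy $p_1p_2\ge1/3$.

Use the test vector $v_1+\tau v_2$ with $\tau=1/(6|Z|)$. It gives
$$\begin{aligned}\lambda_1(A+2ff^\top)-\lambda_1(A)-2p_1^2&\ge\frac{4\tau p_1p_2-\tau^2\big(\lambda_1(A)-\lambda_2(A)+2p_1^2-2p_2^2\big)}{1+\tau^2}\\&\ge\frac{4\tau/3-4\tau^2|Z|}2=\frac1{18|Z|}.\end{aligned}$$
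Dividing by two proves the lemma. $\blacksquare$

*Proof of Theorem 5.* All estimates below hold for sufficiently large $n$. Put
$$b=T/n^3,\qquad g=\sqrt T/n,\qquad\kappa=n^{-1/3},\qquad\gamma=n^{-1/9}.$$
Then $b$ is a multiple of $n$, and $g\ge n^4$.

*The directions.* For $j=1,\dots,n^2$, draw $f_j$ independently and uniformly from $\{\pm1/\sqrt n\}^n$. Obtain $f_j'$ by flipping the last $n/2$ signs of $f_j$, so that $f_j\perp f_j'$. An inner product between vectors from different pairs is an average of $n$ independent signs. It exceeds $\kappa$ in absolute value with probability at most $2e^{-n^{1/3}/2}$. By a union bound, we can fix the pairs so that all such inner products are at most $\kappa$ in absolute value.

Let $\Pi_j$ be the projection onto the span of $f_j$ and $f_j'$, and let $e_1,\dots,e_n$ be the standard basis. Since $\|\Pi_je_i\|^2=2/n$, the vectors
$$u_{j,i}=\sqrt{\frac n{n-2}}\,(I-\Pi_j)e_i$$
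have unit length. They satisfy $\sum_iu_{j,i}u_{j,i}^\top=\frac n{n-2}(I-\Pi_j)$.

*The sequence.* There are $n^2$ phases. Phase $j$ presents the pair $f_j,f_j'$ a total of $b$ times, and then presents the list $u_{j,1},\dots,u_{j,n}$ a total of $b(n-2)/n$ times. Each phase has $nb$ rounds and adds $bI$ to the covariance matrix. The sequence therefore has length $T$, and $C_T=(T/n)I$.

Call a round *critical* if it lies in a phase $j>n^2/2$ and presents $f_j$ after $q\ge b/2$ complete repetitions of the pair. There are $n^2b/4=T/(4n)$ critical rounds. Fix a critical round $t$, and write $f=f_j$, $f'=f_j'$ and $N=N_{t-1}$. Then
$$A_{t-1}=(j-1)bI+q\Pi_j+N.$$

*The noise.* The quantities in Lemma 8 are weighted sums of independent signs:
$$Z=\sum_{s<t}\epsilon_s\langle x_s,f\rangle\langle x_s,f'\rangle,\qquad Z'=\sum_{s<t}\epsilon_s\big(\langle x_s,f\rangle^2-\langle x_s,f'\rangle^2\big).$$
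The earlier rounds are of three kinds.

- Between $T/3$ and $T$ rounds present a vector $u_{j',i}$ with $j'<j$. Since $|\langle e_i,\Pi_{j'}f\rangle|\le2\kappa/\sqrt n$, we have $|\langle u_{j',i},f\rangle|=(1+O(\kappa))/\sqrt n$, and likewise for $f'$. The coefficient in $Z$ has absolute value $(1+O(\kappa))/n$, and the coefficient in $Z'$ is $O(\kappa/n)$.
- At most $2T/n$ rounds present a vector from an earlier pair. Both coefficients have absolute value at most $\kappa^2$.
- At most $2b$ rounds present $f$ or $f'$. The coefficient in $Z$ is zero, and the coefficient in $Z'$ is $\pm1$.

We have $(T/n)\kappa^4=\gamma^3g^2$ and $b=g^2/n$. It follows that
$$g^2/4\le\mathbb EZ^2\le2g^2,\qquad\mathbb EZ'^2=O(\gamma^3g^2).$$

Let $\mathcal E$ be the event that $|Z'|\le\gamma g$ and $\|N\|^2\le T/\gamma$. Since $\mathbb E\|N\|_F^2\le T$, Markov's inequality gives $\Pr[\mathcal E^c]=O(\gamma)$. On $\mathcal E$,
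$$\frac{\|N\|}q\le\frac{2n^3}{\sqrt{\gamma T}}\le\frac1{20},\qquad\frac{2\|N\|^2}q\le\frac{4n^3}\gamma\le\gamma g.$$
So Lemma 8 applies with $y=\gamma g$ whenever $\mathcal E$ holds and $|Z|\ge8\gamma g$. Since $r_t\ge0$ always,
$$\mathbb Er_t\ge\frac1{36}\,\mathbb E\left[\frac{\mathbf 1\{|Z|\ge8\gamma g\}}{|Z|}\right]-\frac{\Pr[\mathcal E^c]}{288\gamma g}.\tag{7}$$
The last term is $O(1/g)$.

*The logarithm.* The coefficients of $Z$ have absolute value at most one, and its standard deviation lies between $g/2$ and $2g$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(1/g)$ of that of a centered normal variable with the same variance. Since $\gamma g\ge n^3$, there is a universal $c_1>0$ such that
$$\Pr[\,u\le|Z|<2u\,]\ge c_1u/g\qquad\text{for all }u\in[\gamma g,g].$$
Each such interval with $u\ge8\gamma g$ contributes at least $c_1/(2g)$ to the expectation in (7). The values $u=2^i\cdot8\gamma g\le g$, for integers $i\ge0$, give at least $\log_2(1/(8\gamma))$ disjoint intervals. Hence $\mathbb Er_t\ge c_2(\log n)/g$ in every critical round, for a universal $c_2>0$.

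All other rounds have $r_t\ge0$, so Lemma 7 gives
$$\mathrm{Reg}_T\ge\frac T{4n}\cdot\frac{c_2\log n}g-\sqrt T=\left(\frac{c_2}4\log n-1\right)\sqrt T.$$
This is at least $c\sqrt T\log n$ with $c=c_2/8$ once $n$ is large enough. $\blacksquare$
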